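# Microgrid Revenue Maximization under Nested Peak Constraints: Approximation with Arrival Times and without Slackness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microgrid limits the power drawn by electric vehicles (EVs) at each station, on each feeder and in total. An EV pays only if it is fully charged by its deadline. The approximation ratio of Alinia, Hajiesmaili and Crespi for this problem covers two levels of limits and a common arrival time. It grows with the number of stations and is unbounded without slackness. We allow arbitrary arrival times and a tree of limits of any depth, assuming that the limits are constant in time and that charging rates are continuously adjustable. Suppose that no EV can draw more than a fraction $\delta$ of any limit that applies to it. Without any slackness assumption, we give a randomized polynomial time offline algorithm whose expected revenue is a $1-O(\sqrt{\delta\log(2/\delta)})$ fraction of the optimum. The loss does not depend on the number of EVs, stations, levels or time slots. We also obtain a constant ratio at any depth when $\delta$ is bounded away from $1$, and for all $\delta$ when the depth is bounded. Finally, for any fixed slackness $s>1$, we give a constant-competitive online algorithm, without commitments, on every tree.

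## I. Introduction

EV charging is a large load that can be deferred. A microgrid owner can therefore control its peak demand by choosing which EVs to serve and when. This paper asks how much revenue an efficient algorithm must lose when peaks are limited at many places at once.

### A. Nested Peak Constraints in Microgrids

Alinia, Hajiesmaili and Crespi [1] studied $m$ stations with local limits $C_j$ under one global limit. All EVs are present from the start, and partial charging earns nothing. Their approximation ratio is

$$1+\sum_{j=1}^m\frac{C_j}{C_j-K_j}\cdot\frac{s}{s-1}.\tag{1}$$

Here $K_j$ is the largest charging rate at station $j$. The slackness $s$ means that every EV stays at least $s$ times as long as its fastest possible charge.

The ratio (1) exceeds $m$ however large the stations are. Moreover, a distribution network has more than two levels, EVs arrive throughout the day, and some drivers leave no slack.

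### B. EV Charging Scheduling with Arrival Times

A natural approach is to solve the linear relaxation and select EVs at random. A union bound then requires the limits to grow with the logarithm of the number of constraints [17]. Two obstacles stand in the way of removing this dependence.

First, the fractional schedule may switch an EV on and off in an arbitrary pattern. A long stay will contain some overloaded moments, and an EV with little slack cannot pause at all of them.

Second, a slow charger may lie below many limits, each shared with much faster chargers. Even if each limit is overloaded with small probability, the sum of these probabilities grows with the depth.

### C. Problem and Contributions

We study the problem of [1] with arbitrary arrival times on a tree with $h$ levels. As in [1], limits are constant in time and rates are continuously adjustable. Let $\delta\le1$ be the largest ratio of an EV's maximum rate to a limit that applies to it, and let $\kappa=1/(1-\delta)$. Our offline algorithms are randomized, run in polynomial time and need no slackness.

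- We obtain in expectation a $1-O(\sqrt{\delta\log(2/\delta)})$ fraction of the optimum on every tree (Theorem IV.1). The condition on rates is local, so the chargers of one station may exceed the whole capacity of another. If each EV is constrained by up to $\Delta$ different trees, the logarithm becomes $\log(2\Delta/\delta)$. This covers arbitrary nonnegative linear limits.

- For large rates on one tree, we obtain the ratio $O(\min\{h,\kappa\log 2\kappa\})$ (Theorem IV.7). For the two-level network of [1], this is an absolute constant for all rates and arrival times. It also gives a constant ratio for the preemptive resource allocation problem of [7] without slackness, where [7] obtains $O(\log n)$ (Corollary IV.8).

- If EVs are revealed on arrival and have slackness $s>1$, we give a deterministic $O((s/(s-1))^3)$-competitive algorithm on every tree (Theorem IV.9). It may abandon an EV that it has started to charge.

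The offline results rest on two facts. Every EV can be given a small energy margin, proportional to its own flexibility, at a cost independent of the tree. The overloads caused by random selection can then be charged to these margins.

### D. Paper Organization

Section II reviews earlier work and Section III gives the model. Section IV presents and analyzes the algorithms. Section V shows limits of the linear relaxation, and Section VI concludes.

## II. Related Work

### A. Single Station Scenario

The single station problem is that of scheduling malleable jobs with deadlines. Jain et al. [3] obtain the ratio $\frac{C}{C-K}\cdot\frac{s}{s-1}$ for a common arrival time; see also [6]. Lucier et al. [4] and Azar et al. [5] give online algorithms for $s>1$. Our online algorithm borrows from [4] the use of value-density classes and the rule against starting a job late.

Sarpatwar et al. [7] study preemptive jobs of different sizes with arrival times. For general values and windows they obtain a constant ratio under a slackness assumption, and $O(\log n)$ without it.

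Constant ratios without slackness are known in two special cases. With equal rates and a limit that is a multiple of that rate, the problem is preemptive throughput maximization on identical machines [8], for which Megow and Zondervan [9] obtain $2.542+\varepsilon$. If every EV must charge at full rate throughout its stay, it is unsplittable flow on a path, where small demands can be rounded almost without loss [11], [12]. Those roundings use the fact that each job occupies a fixed interval at a fixed rate. For restricted assignment and unrelated machines, Karakostas and Kolliopoulos [10] round a relaxation similar to ours, with losses $O(\log n)$ and $O(\sqrt n)$.

Two of our tools have earlier forms. Sets of times, or dual prices, are stretched in [13] and [5] to compare instances with different slack. We stretch by the construction of Riesz's rising sun lemma. It multiplies measure exactly, which is why the depth of the tree does not matter. Our filtering step uses an elimination order of the kind developed for geometric covering and packing by Varadarajan [14] and Ene et al. [15].

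### B. Multiple Station Scenario

The work [1] was continued in [2] with online arrivals. When partial charging earns proportional revenue, [2] gives an optimal offline algorithm and a 2-competitive online one. For all-or-nothing revenue, it gives a primal-dual offline algorithm and analyzes an online version in special cases. Fixed demands in radial AC networks are studied in [19].

To our knowledge, no constant ratio has been published for all-or-nothing revenue with arrival times, unequal rates and no slackness, even for one station.

## III. System Model

There are $n$ EVs. EV $i$ has a window $I_i=[r_i,d_i)$, a demand $D_i>0$, a maximum rate $k_i$ and a value $v_i>0$. A schedule gives it a rate $y_i(t)\in[0,k_i]$ that vanishes outside $I_i$. The value $v_i$ is earned if $\int y_i\ge D_i$.

A *radial network* is a rooted tree with $h$ levels in which node $u$ has a limit $C_u>0$. We write $\mathrm{pa}(u)$ for the parent of $u$ and count $u$ among its own ancestors. EV $i$ is attached to a node $P(i)$, and $E_u$ is the set of EVs attached in the subtree of $u$. A schedule is feasible if $\sum_{i\in E_u}y_i(t)\le C_u$ for all $u$ and $t$.

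Without loss of generality, $C_u\le C_{\mathrm{pa}(u)}$, $k_i\le C_{P(i)}$ and $D_i\le k_i|I_i|$. After this normalization we set

$$\delta=\max_i k_i/C_{P(i)},\qquad \kappa=1/(1-\delta)\in[1,\infty].$$

The model of [1] has $h=2$, $r_i=0$ and $\kappa=\max_j C_j/(C_j-K_j)$.

A *general network* is a collection of such trees. Each EV is attached to at least one and at most $\Delta$ of them. In tree $H$ it has a node $P_H(i)$ and a coefficient $a_{iH}>0$, and the constraints are

$$\sum_{i\in E_u}a_{iH}\,y_i(t)\le C_u\qquad\text{for all }H,\ u\in H,\ t.\tag{2}$$

Here $\delta$ is an upper bound on all ratios $a_{iH}k_i/C_{P_H(i)}$. A single linear limit is a tree with one node. A radial network has $\Delta=1$ and unit coefficients.

All functions of time are step functions with bounded support, and we ignore finite sets of points. The endpoints of the windows cut time into fewer than $2n$ *elementary intervals*. Averaging a schedule over each of them preserves feasibility and revenue, so the model includes slotted time. Our offline schedules are constant on elementary intervals.

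### A. Problem Formulation

We use the strengthened relaxation of [1] and [3]:

$$Z(D):\quad\max\sum_i v_ix_i\quad\text{s.t. (2)},\quad \int y_i=D_ix_i,\quad 0\le y_i\le k_ix_i\mathbf 1_{I_i},\quad 0\le x_i\le1.$$

This is a linear program of polynomial size. Its value $\mathrm{LP}(D)$ is at least the optimal revenue.

The dual assigns a price $\beta_u(t)\ge0$ to each node. Let $\pi_u$ be the sum of $\beta_w$ over the ancestors $w$ of $u$. EV $i$ faces the price $g_i=\sum_Ha_{iH}\pi_{P_H(i)}$. Under a price $g$, the least cost at which it can buy energy $D'$ is

$$\mathrm{cost}_i(g,D')=\min_{0\le p\le k_i\mathbf 1_{I_i},\ \int p=D'}\int gp=\int_0^\infty\big(D'-k_i|I_i\setminus\{g>\lambda\}|\big)^+d\lambda.\tag{3}$$

The second expression is attained by using the cheapest times first. The cost is convex in $D'$, and it is superadditive and positively homogeneous in $g$. Lagrangian duality gives

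$$\mathrm{LP}(D)=\min_{\beta\ge0}\ \sum_uC_u\int\beta_u+\sum_i\big(v_i-\mathrm{cost}_i(g_i,D_i)\big)^+.\tag{4}$$

Every choice of nonnegative step functions gives an upper bound. The minimum is attained by prices that are constant on elementary intervals.

Finally, the *flexibility* of EV $i$ is

$$f_i=\min\{D_i,\ k_i|I_i|-D_i\}.$$

We call $i$ *tight* if $D_i\ge k_i|I_i|/2$, and *loose* otherwise.

## IV. Scheduling Algorithm

### A. SFT Algorithm

The *Sample, Filter and Throttle* (SFT) algorithm solves the relaxation with slightly increased demands and samples EVs from the solution. It then passes the sample to several *guards*. Each guard lowers the rates of one set of EVs until that set meets a power budget. An EV is accepted if its margin covers all the reductions.

> **Algorithm 1: SFT**
>
> **Input:** a margin $\eta\in(0,\frac12]$, a scale $\alpha\ge1$ and a list of guards.
>
> 1. Solve $Z(D+\eta f)$ and discard the EVs with $x_i=0$.
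> 2. Set $\phi_i=y_i/(k_ix_i)$. Then replace $x_i$ by $x_i/\alpha$.
> 3. Put each EV $i$ in the set $R$ independently with probability $x_i$.
> 4. For each guard $G$, run Filter and Throttle on the original $R$ and $\phi$. Each sampled EV of $G$ receives a profile $\psi_i^G\le\phi_i$ and a damage $\ell_i^G$.
> 5. Accept $i\in R$ if $\sum_G\ell_i^G\le\eta/2$. Charge it at rate $k_i\min_G\psi_i^G(t)$ until it is full. The sum and the minimum are over the guards containing $i$.

From now on $x_i$ denotes the scaled value. Define the *deviation* of EV $i$ as $e_i=\mathbf 1_{I_i}-\phi_i$ if it is tight, and $e_i=\phi_i$ if it is loose. Put $F_i=\int e_i$. Then $k_iF_i$ equals $(1-\eta)f_i$ or $(1+\eta)f_i$, respectively, so

$$k_iF_i\le2f_i.\tag{5}$$

A guard consists of a set $U$ of EVs, weights $w_i\in(0,1]$ and a number $M>0$ such that

$$L(t):=\sum_{i\in U}w_ix_i\phi_i(t)\le M\quad\text{for all }t.$$

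It has one of two types, which determines a threshold $\theta\le M$, a nondecreasing function $b$ and a *risk*.

| Type | Conditions | $\theta$ | $b(z)$ | Risk |
|---|---|---|---|---|
| Shared | a parameter $\sigma$ with $2\le\sigma\le M$ | $1$ | $z+3\sigma$ | $15Me^{-\sigma^2/(5M)}$ |
| Exclusive | all $w_i=1$ and $M\le1$ | $M$ | $1$ | $22M$ |

The guard's budget is $B(t)=b(L(t)+\theta)$. This is at most $L(t)+4\sigma$ for a shared guard and equals $1$ for an exclusive guard.

The guard orders $U$ by nonincreasing $v_i/(w_iF_i)$, with the EVs having $F_i=0$ first. All *prefixes* refer to this order. For $Q\subseteq U$, write $w(Q)=\sum_{i\in Q}w_i$, and call $\mu(Q)=\sum_{i\in Q}w_ix_i$ the *mass* of $Q$.

A *range* of $V\subseteq U$ is a set $\{i\in V\cap A:t\in I_i\}$, where $A$ is a prefix of $U$ and $t$ is a time. A range is *shallow* if its mass is at most $2M$. Each $V$ has $O(n^2)$ ranges.

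> **Algorithm 2: Filter**
>
> 1. Let $S=R\cap U$. Let $V$ be the set of all tight EVs of $U$, sampled or not.
> 2. While $V\ne\emptyset$:
>    - Choose $j\in V$ by Lemma IV.4. This choice does not depend on $R$.
>    - If some shallow range $Q$ of $V$ contains $j$ and has $w(R\cap Q)>b(\mu(Q))$, delete $j$ from $S$.
>    - Remove $j$ from $V$.

> **Algorithm 3: Throttle**
>
> 1. At each time $t$, go through $S$ in the guard's order. Give $i$ the largest $\psi_i(t)\le\phi_i(t)$ that keeps $\sum_j w_j\psi_j(t)\le B(t)$.
> 2. Set $\psi_i=0$ for the deleted EVs.
> 3. For $i\in R\cap U$, set $\ell_i=\min\{1,\int(\phi_i-\psi_i)/F_i\}$. If $F_i=0$, this means $0$ when nothing is lost and $1$ otherwise.

The two procedures handle different situations. When a prefix has little deviation at time $t$, its tight EVs behave like fixed intervals, and Filter ensures that they fit. When it has much deviation, it is using its flexibility at time $t$, and a rare overload can be charged to that use.

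### B. Analysis

**Theorem IV.1.** *There is an absolute constant $c_1$ with the following property. On every general network, with arbitrary windows and no slackness assumption, SFT with suitable guards computes in polynomial time a feasible schedule of expected revenue at least*

$$\Big(1-c_1\sqrt{\delta\ln(2\Delta/\delta)}\Big)\,\mathrm{LP}(D).$$

*For a radial network of any depth, this holds with $\Delta=1$.*

We first bound the cost of the margins, then the damage done by one guard, and finally choose the guards.

**Lemma IV.2.** *For each $\gamma\ge1$ there is an inclusion-preserving map $X\mapsto X^*$ on finite unions of bounded intervals such that $|X^*|=\gamma^2|X|$ and, for every bounded interval $I$,*

$$|X^*\cap I|\ge\min\{|I|,\ \gamma|X\cap I|\}.$$

*Proof.* Let fluid enter a queue at rate $\gamma$ during $X$ and be served at rate $1$. The backlog at time $t$ is $\max_{a\le t}\big(\gamma|X\cap[a,t)|-(t-a)\big)$. Let $X^\to$ be the busy set, that is, $X$ together with the times of positive backlog. It is a finite union of intervals and grows with $X$. All fluid is eventually served, so $|X^\to|=\gamma|X|$.

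If $z\notin X^\to$, all fluid that entered during $[a,z)$ was served during $[a,z)$. Hence $|X^\to\cap[a,z)|\ge\gamma|X\cap[a,z)|$ for all $a\le z$.

Define $X^\leftarrow$ in the same way with time reversed, and put $X^*=(X^\to)^\leftarrow$. If $I\subseteq X^*$, the inequality holds. Otherwise pick $z\in I\setminus X^*$, so that also $z\notin X^\to$. Apply the forward inequality to $X$ on the part of $I$ before $z$. Apply the reversed inequality to $X^\to\supseteq X$ on the part after $z$. Their sum gives the claim. ∎

For a nonnegative step function $g$, define $g^*$ by $\{g^*>\lambda\}=\{g>\lambda\}^*$ for all $\lambda\ge0$. Then $\int g^*=\gamma^2\int g$, and $g_1\le g_2$ implies $g_1^*\le g_2^*$.

**Lemma IV.3.** *For $0<\eta\le\frac12$, we have $\mathrm{LP}(D)\le(1+27\Delta^3\eta)\,\mathrm{LP}(D+\eta f)$.*

*Proof.* Let $\beta$ be optimal in (4) for the demands $D+\eta f$. Take $\gamma=3\Delta$ and define

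$$\tilde\beta_u=\Delta\,(\pi_u^*-\pi_{\mathrm{pa}(u)}^*),$$

where the second term is zero at a root. Since $\pi_u\ge\pi_{\mathrm{pa}(u)}$, these prices are nonnegative. Since integrals are multiplied exactly by $\gamma^2$,

$$\int\tilde\beta_u=9\Delta^3\int\beta_u.\tag{6}$$

Under $\tilde\beta$, EV $i$ faces the price $\tilde g_i=\Delta\sum_Ha_{iH}\pi^*_{P_H(i)}$.

Fix $i$ and $\lambda>0$. Put $z=k_i|I_i\cap\{g_i>\lambda\}|$, and define $\tilde z$ likewise from $\tilde g_i$. The set $\{g_i>\lambda\}$ is covered by the at most $\Delta$ sets $X_H=\{\pi_{P_H(i)}>\lambda/(\Delta a_{iH})\}$. One of them therefore has $k_i|I_i\cap X_H|\ge z/\Delta$. As $X_H^*\subseteq\{\tilde g_i>\lambda\}$, Lemma IV.2 gives $\tilde z\ge\min\{k_i|I_i|,3z\}$.

Let $\Lambda=k_i|I_i|-D_i$. We claim that

$$(\tilde z-\Lambda)^+\ge\tfrac23\,(z-\Lambda+f_i/2)^+.$$

If the right side is positive, then $z>\Lambda/2$, because $f_i\le\Lambda$. Hence $\tilde z-\Lambda\ge\min\{D_i,z\}$. On the other hand, $z-\Lambda+f_i/2\le\min\{\frac32D_i,z\}$. This proves the claim.

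Integrating over $\lambda$ and using (3), we get $\mathrm{cost}_i(\tilde g_i,D_i)\ge\frac23\mathrm{cost}_i(g_i,D_i+f_i/2)$. Superadditivity and then convexity give

$$\mathrm{cost}_i(g_i+3\eta\tilde g_i,D_i)\ge\mathrm{cost}_i(g_i,D_i)+2\eta\,\mathrm{cost}_i(g_i,D_i+f_i/2)\ge\mathrm{cost}_i(g_i,D_i+\eta f_i).$$

Now use the prices $\beta+3\eta\tilde\beta$ in (4) for the demands $D$. Compared with the optimum for $D+\eta f$, the second sum does not increase. By (6), the first sum is multiplied by $1+27\Delta^3\eta$. ∎

The next two lemmas concern a fixed guard.

**Lemma IV.4.** *For every nonempty $V\subseteq U$, one can find in polynomial time an EV $j\in V$ and at most $7M/\theta$ pairs $(N,N')$ of disjoint subsets of $V$ such that:*

1. *each pair has $\mu(N)\le2M$ and $\mu(N')\le\theta$;*
2. *every shallow range of $V$ containing $j$ is, for one of the pairs, the union of a prefix of $N$ and a subset of $N'$.*

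*Proof.* Place mass $w_ix_i$ at both endpoints of the window of each $i\in V$. Sweep from left to right, and cut at an endpoint whenever the mass strictly after the previous cut exceeds $\theta$. This divides time into at most $2\mu(V)/\theta+1$ half-open slabs. The interior of each slab carries mass at most $\theta$.

For a slab $J$, let $N'_J$ be the set of EVs of $V$ with an endpoint in its interior. Among the EVs of $V$ whose windows contain $J$, let $N_J$ be the longest prefix of mass at most $2M$. An EV present at a time $t\in J$ either lies in $N'_J$ or has a window containing $J$. So every shallow range at time $t$ is the union of a prefix of $N_J$ and a subset of $N'_J$.

Each set $N_J\cup N'_J$ has mass at most $\min\{3M,\mu(V)\}$. Therefore

$$\sum_J\mu(N_J\cup N'_J)\le\frac{2\mu(V)}{\theta}\cdot3M+\mu(V)\le\frac{7M}{\theta}\mu(V).$$

By averaging, some $j\in V$ lies in at most $7M/\theta$ of these sets. Return $j$ and the corresponding pairs. ∎

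**Lemma IV.5.** *A guard of risk $\rho$ satisfies $\mathbb E\sum_{i\in R\cap U}v_i\ell_i\le\rho\sum_{i\in U}v_ix_i$.*

*Proof.* We use the maximal form of Bernstein's inequality [16]. For independent variables in $[0,1]$ with total mean at most $2M$, the probability that some partial sum exceeds its mean by more than $\sigma$ is at most $\exp(-\sigma^2/(4M+2\sigma/3))$. For a shared guard, this is at most $q:=e^{-\sigma^2/(5M)}$. For an exclusive guard we put $q:=M$.

*Step 1: deletions are rare.* Condition on $j\in R$, and consider one of the pairs $(N,N')$ found when $j$ was chosen.

For a shared guard, the following two statements hold together with probability at least $1-2q$:

- every prefix of $N\setminus\{j\}$ has sampled weight at most its mass plus $\sigma$;
- the set $N'\setminus\{j\}$ has sampled weight at most $1+\sigma$.

In that event, every range $Q$ described by this pair has $w(R\cap Q)\le\mu(Q)+2+2\sigma\le b(\mu(Q))$. So $j$ is deleted with probability at most $14Mq$.

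For an exclusive guard, a pair can cause deletion only if another member of $N\cup N'$ is sampled. This has probability at most $3M$, so $j$ is deleted with probability at most $21M$.

*Step 2: shallow ranges fit.* Let $Q$ be a shallow range of the set of all tight EVs of $U$. We claim that

$$w(S\cap Q)\le b(\mu(Q)).\tag{7}$$

If $S\cap Q$ is nonempty, let $j$ be its first member chosen by Filter, and let $V$ be the current set at that moment. Then $S\cap Q\subseteq V$, and $Q\cap V$ is a shallow range of $V$ containing $j$. Since $j$ was not deleted,

$$w(S\cap Q)\le w(R\cap Q\cap V)\le b(\mu(Q\cap V))\le b(\mu(Q)).$$

*Step 3: overload is charged to deviation.* Fix a prefix $A$ of $U$ and a time $t$. The weighted rate that Throttle removes from $S\cap A$ is

$$O_A(t)=\Big(\sum_{i\in S\cap A}w_i\phi_i(t)-B(t)\Big)^+.$$

Let $e_A(t)=\sum_{i\in A}w_ix_ie_i(t)$. We show that

$$\mathbb E\,O_A(t)\le\frac{Mq}{\theta}\,e_A(t).\tag{8}$$

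Let $Y_i$ be the sum of $w_j\phi_j(t)$ over $j\in(R\cap U)\setminus\{i\}$. Adding $i$ to any subset of $(R\cap U)\setminus\{i\}$ increases its excess over $B(t)$ by at most $w_i\phi_i(t)W_i$, where

$$W_i=\mathbf 1[Y_i>B(t)-1]\ \text{ (shared)},\qquad W_i=Y_i\ \text{ (exclusive)}.$$

The shared case holds because $w_i\phi_i(t)\le1$. The exclusive case follows from $\min\{\phi,(Y+\phi-1)^+\}\le\phi Y$, valid for $\phi\in[0,1]$ and $Y\ge0$. In both cases $W_i$ is independent of the event $i\in R$, and $\mathbb EW_i\le q$.

Suppose that $e_A(t)\ge\theta$. Adding the members of $S\cap A$ one at a time and using $S\subseteq R$, we get $\mathbb EO_A(t)\le qL(t)\le qM$. This implies (8).

Suppose instead that $e_A(t)<\theta$. Let $Q$ be the set of tight EVs of $A$ present at time $t$. Each has $\phi_i(t)+e_i(t)=1$, so $\mu(Q)\le L(t)+\theta\le2M$. By (7), $w(S\cap Q)\le B(t)$, so these EVs alone cause no excess. Add the loose members of $S\cap A$ one at a time. They have $\phi_i=e_i$, so $\mathbb EO_A(t)\le q\,e_A(t)$. This again implies (8).

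*Step 4: summation.* Let $z_i=w_i\int(\phi_i-\psi_i)$ for $i\in S$, and $z_i=0$ otherwise. Integrating (8) gives

$$\sum_{i\in A}\mathbb Ez_i\le\frac{Mq}{\theta}\sum_{i\in A}w_ix_iF_i\qquad\text{for every prefix }A.$$

In particular, members of $S$ with $F_i=0$ lose nothing. For the other EVs, the numbers $v_i/(w_iF_i)$ are positive and nonincreasing. Summation by parts therefore gives

$$\mathbb E\sum_{i\in S}v_i\ell_i\le\sum_{i\in U:\,F_i>0}\frac{v_i}{w_iF_i}\,\mathbb Ez_i\le\frac{Mq}{\theta}\sum_{i\in U}v_ix_i.$$

A deleted EV has damage at most $1$. Adding the bounds of Step 1 gives the factors $15Mq$ and $22M$. ∎

**Proposition IV.6.** *Every EV accepted by SFT is fully charged. If the risks of the guards containing any one EV sum to at most $\rho$, the expected revenue is at least*

$$\frac{1-2\rho/\eta}{\alpha(1+27\Delta^3\eta)}\,\mathrm{LP}(D).$$

*Proof.* All damages of an accepted EV are below $1$, so none is truncated. By (5), it loses energy at most $k_iF_i\eta/2\le\eta f_i$, out of a planned $D_i+\eta f_i$.

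The sampled EVs that are rejected have total value at most $(2/\eta)\sum_G\sum_iv_i\ell_i^G$. By Lemma IV.5, its expectation is at most $(2\rho/\eta)\sum_iv_ix_i$. The expected value of the sample is $\sum_iv_ix_i=\mathrm{LP}(D+\eta f)/\alpha$, and Lemma IV.3 completes the proof. ∎

It remains to choose the guards. EVs of different sizes receive separate budgets, so that a fast charger cannot damage a much slower one.

Let $u$ be a node of a tree $H$. Let $U\subseteq E_u$ consist of EVs with $a_{iH}k_i\le\delta C_u$, and let $2\delta\le\varepsilon\le1$. The *$(\delta,\varepsilon)$-guards for $U$ at $u$* are shared guards indexed by integers $c\ge0$. Guard $c$ has

$$M=2^c/\delta,\qquad\sigma=\varepsilon2^{-c/4}M,\qquad w_i=a_{iH}k_iM/C_u,$$

and it contains the EVs of $U$ for which this weight lies in $(\frac12,1]$. Empty guards are omitted. These guards partition $U$. They satisfy $2\le\sigma\le M$, and $L(t)\le M$ follows from (2). Guard $c$ has risk

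$$\rho_c=15\cdot2^c\delta^{-1}\exp\big(-2^{c/2}\varepsilon^2/(5\delta)\big).\tag{9}$$

The EVs of guard $c$ exceed their scaled fractional load at $u$ by at most $4\sigma C_u/M=4\varepsilon2^{-c/4}C_u$. Hence, if $c_0$ is the least index of a nonempty guard, the load of $U$ at $u$ never exceeds

$$C_u\big(1/\alpha+26\,\varepsilon\,2^{-c_0/4}\big).\tag{10}$$

*Proof of Theorem IV.1.* Let $\varepsilon=\sqrt{20\,\delta\ln(2\Delta/\delta)}$, which is at least $2\delta$. We may assume $\varepsilon\le1/30$, since otherwise the claim is empty for large $c_1$. Take $\eta=\varepsilon/\Delta^3$ and $\alpha=1/(1-27\varepsilon)$.

Give node $u$ the *rank* $\lfloor\log_{1+\varepsilon}C_u\rfloor$. Call $u$ a *key node* if it is a root or if its rank differs from that of its parent. At every key node $u$, use the $(\delta,\varepsilon)$-guards for $E_u$. There are at most $n$ guards per node, so the running time is polynomial.

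By (10), the load at a key node $u$ is at most $(1-\varepsilon)C_u$. For any node $w$, its nearest key ancestor $u$ has $E_w\subseteq E_u$ and $C_u\le(1+\varepsilon)C_w$. So the schedule is feasible.

Fix an EV, one of its trees and an index $c$. The key nodes at which this EV belongs to guard $c$ lie on one path to the root. They have distinct ranks, and their limits are within a factor $2$ of each other. Their number is thus at most $\log_{1+\varepsilon}2+2\le1/\varepsilon$.

Since $\varepsilon^2/(5\delta)=4\ln(2\Delta/\delta)\ge1$, the sum of (9) over $c$ is at most a constant times its first term. We may therefore take

$$\rho=\frac{\Delta}{\varepsilon}\sum_c\rho_c=O\Big(\frac{\Delta}{\varepsilon\delta}\cdot\frac{\delta^4}{\Delta^4}\Big),\qquad\text{so that}\qquad\frac{2\rho}{\eta}=O\Big(\frac{\delta^3}{\varepsilon^2}\Big)=O(\delta^2).$$

Proposition IV.6 gives expected revenue at least

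$$\frac{1-27\varepsilon}{1+27\varepsilon}\big(1-O(\delta^2)\big)\mathrm{LP}(D)=\big(1-O(\varepsilon)\big)\mathrm{LP}(D).\qquad∎$$

### C. Large Charging Rates

**Theorem IV.7.** *On every radial network, with arbitrary windows and no slackness assumption, a randomized polynomial time algorithm computes a feasible schedule of expected revenue at least $\mathrm{LP}(D)/O(\min\{h,\kappa\log2\kappa\})$. The bound $O(h)$ also holds when $\delta=1$.*

*Proof.* Let $\varepsilon_0=1/104$. Fix a power of two $\delta_0\le\varepsilon_0/2$ that is small enough for two conditions:

- Theorem IV.1 yields half of the LP value for $\Delta=1$ and $\delta=2\delta_0$;
- the risks (9) of the $(\delta_0,\varepsilon_0)$-guards satisfy $2\sum_c\rho_c\le1/16$.

Put $\alpha_0=352/\delta_0$.

Now use the ranks $\lfloor\log_2C_u\rfloor$, and define key nodes as before. Call EV $i$ *large* if $k_i>\delta_0C_u$ for some key ancestor $u$ of $P(i)$. The highest such $u$ is its *anchor*. Every other EV has $k_i\le2\delta_0C_{P(i)}$, so Theorem IV.1 obtains half of the LP value of those EVs.

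We divide the large EVs into groups in one of two ways.

- **By depth.** Group them by the depth of the anchor, and set $\alpha=\alpha_0$. There are at most $h$ groups.
- **By rank**, if $\kappa<\infty$. Group them by the rank of the anchor modulo $p=\lceil\log_2(4\kappa^4/\delta_0^2)\rceil$, and set $\alpha=\alpha_0\kappa$.

The LP value is subadditive over sets of EVs. It therefore suffices to obtain an $\Omega(1/\alpha)$ fraction of the LP value of each group, and to return the best of the schedules found.

Run SFT on one group with $\eta=\frac12$. At each key node $u$, use the $(\delta_0,\varepsilon_0)$-guards for the EVs anchored strictly below $u$. For the EVs anchored at $u$, use one exclusive guard with $M=1/(\alpha\delta_0)$. This value of $M$ is valid because their rates exceed $\delta_0C_u$.

An EV lies in one exclusive guard and in at most two shared guards of each index. Its total risk is at most $22/(\alpha\delta_0)+1/16\le1/8$. Proposition IV.6 then gives a $1/(29\alpha)$ fraction of the group's LP value.

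To check feasibility, fix a node $w$ with nearest key ancestor $u$, so that $C_w\le C_u<2C_w$. Call an EV of the group in $E_w$ *lower* if its anchor is strictly below $u$, and *upper* otherwise. By (10), the lower EVs draw at most

$$2C_w\big(1/\alpha+2^{-c_0/4}/4\big)\le C_w.\tag{11}$$

If all upper EVs have the same anchor, their exclusive guard ensures that together they draw at most $\max_{i\in E_w}k_i\le\delta C_w$.

In the grouping by depth, all upper EVs have the same anchor, and upper and lower EVs cannot both exist. The limit $C_w$ is respected.

In the grouping by rank, (11) suffices if there is no upper EV. Otherwise, the anchor $u'$ of an upper EV $i$ satisfies $C_u\le C_{u'}<k_i/\delta_0\le C_u/\delta_0$. Since $p>\log_2(1/\delta_0)$, only one such anchor occurs in the group.

Every anchor of the group strictly below $u$ has rank at most $\mathrm{rank}(u')-p$. Its EVs thus have rates at most $2^{1-p}C_u/\delta_0$. A member of guard $c_0$ at $u$ has rate above $2^{-c_0-1}\delta_0C_u$, so

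$$2^{-c_0}\le2^{2-p}/\delta_0^2\le\kappa^{-4}.$$

As $\alpha\ge4\kappa$, the left side of (11) is at most $C_w/\kappa$. The total load is at most $\delta C_w+C_w/\kappa=C_w$. ∎

In the preemptive resource allocation problem of [7], there are $m$ hosts of unit capacity and $T$ slots. Job $j$ has a value, a window, a size in $(0,1]$ and an integer length $p_j$. To earn its value, it must be placed on a host in $p_j$ distinct slots of its window. The sizes placed on a host in one slot must sum to at most $1$.

**Corollary IV.8.** *Throughput maximization in this problem has a randomized constant-factor approximation without any slackness assumption, in time polynomial in the input size, $m$ and $T$.*

*Proof.* We form two single-station instances. Jobs larger than $1/8$ get $k_j=1$ and the limit $m$. The other jobs get as $k_j$ their size rounded up to a power of two, and the limit $m/4$. In both, $D_j=k_jp_j$. Scaling an optimal solution by $1/8$ shows that the two LP values sum to at least one eighth of the optimum. Apply Theorem IV.7 with $h=1$ to both instances and keep the better result.

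For the accepted jobs with a common $k_j$, the numbers $y_j(t)/k_j\in[0,1]$ form a fractional assignment of $p_j$ slots to each job. By flow integrality there is an integral assignment in which each slot's count is at most its fractional count rounded up.

In the first instance, each slot then has at most $m$ jobs. In the second, the sizes in a slot sum to at most $m/4+(1/8+1/16+\cdots)\le m/2$, and first fit packs them on $m$ hosts. ∎

### D. Online Arrivals

Now EV $i$ is revealed at time $r_i$. Without slackness no bounded competitive ratio is possible, even for one charger [18]. We therefore assume $D_i\le k_i|I_i|/s$ for a known $s>1$, with $k_i\le C_{P(i)}$ as before. Put

$$\tau=\min\{s-1,1\},\qquad\Gamma=1+12/\tau,\qquad\hat k_i=(1+\tau/2)D_i/|I_i|.$$

Then $\hat k_i\le(1-\tau/4)k_i$. The *class* of EV $i$ is $\lfloor\log_\Gamma(v_i/D_i)\rfloor$.

> **Algorithm 4: Online charging**
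>
> 1. During the first $\tau/8$ fraction of $I_i$, admit $i$ as soon as the rate $\hat k_i$ fits in the network together with the current reservations of its own class. Reserve this rate for a duration $(1-\tau/8)|I_i|$.
> 2. At each time, go through the reservations in decreasing order of class. Allot to each the largest rate up to $\hat k_i$ that the remaining limits allow. Power allotted to a full EV is left unused.

**Theorem IV.9.** *On every radial network with slackness $s>1$, Algorithm 4 is $1274/\tau^3$-competitive. Admission is not a commitment to finish charging.*

*Proof.* Let $A_c$ be the total demand admitted in class $c$, and put $W=\sum_c\Gamma^cA_c$. The energy reserved for an admitted EV lies between $(1+\tau/4)D_i$ and $\frac32D_i$.

*The algorithm earns at least $W/2$.* Fix a time, and consider the maximal saturated nodes just after class $c$ is processed. Their subtrees are disjoint and contain every EV of class $c$ that received less than its reservation. The reservations of class $c$ fit below each such node on their own. So the shortfall of class $c$ is at most the rate allotted to higher classes.

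An admitted EV that is not finished has a total shortfall of at least $\tau D_i/4$. The demand $A'_c$ of such EVs in class $c$ is thus at most $(6/\tau)\sum_{c'>c}A_{c'}$. Consequently

$$\sum_c\Gamma^cA'_c\le\frac{6W}{\tau(\Gamma-1)}=\frac W2.$$

*The optimum is at most $\Gamma(1+48/\tau^2)W$.* Fix a class $c$. Let $X_u$ be the set of times at which some ancestor $w$ of $u$ carries class-$c$ reservations of at least $\tau C_w/4$. Then $X_{\mathrm{pa}(u)}\subseteq X_u$, where we take $X_{\mathrm{pa}(u)}=\emptyset$ at the root. At any time $t$, the nodes with $t\in X_u\setminus X_{\mathrm{pa}(u)}$ have disjoint subtrees, and each carries at least $\tau C_u/4$. Hence

$$\sum_uC_u\,|X_u\setminus X_{\mathrm{pa}(u)}|\le6A_c/\tau.$$

If an EV $i$ of class $c$ is never admitted, the first $\tau/8$ fraction of $I_i$ lies in $X_{P(i)}$. Take the one-sided map from the proof of Lemma IV.2 with $\gamma=8/\tau$. The backlog formula gives $I_i\subseteq X^\to_{P(i)}$. At each time $t\in I_i$, this EV therefore lies below a node $u$ with $t\in X_u^\to\setminus X^\to_{\mathrm{pa}(u)}$. In any feasible schedule, all such EVs together receive energy at most

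$$\sum_uC_u\,|X_u^\to\setminus X^\to_{\mathrm{pa}(u)}|=\gamma\sum_uC_u\,|X_u\setminus X_{\mathrm{pa}(u)}|\le48A_c/\tau^2.$$

The optimum thus earns at most $\Gamma^{c+1}(1+48/\tau^2)A_c$ from class $c$. The competitive ratio is at most $2\Gamma(1+48/\tau^2)\le1274/\tau^3$. ∎

## V. Worst-Case Instances

We report no simulations. Instead, two instances show that the parameters left in the offline bounds cannot be dropped from any guarantee measured against $Z(D)$. Both have a single slot of unit length and unit values.

### A. The Effect of Limits That Are Not Nested

Take $2B+2$ EVs with $k_i=D_i=1$, and impose the limit $B$ on every set of $B+1$ of them. At most $B$ EVs can be served, while $x_i=B/(B+1)$ has LP value $2B$. Here $\delta=1/B$ and $\Delta\le2^{2B+1}$, so half of the LP value can be lost with $\delta\log_2\Delta\le3$.

Thus the condition $\delta\log\Delta\to0$ for a vanishing loss cannot be weakened to $\delta\log\Delta=O(1)$. For nested limits, by contrast, the number of limits on an EV plays no role in Theorem IV.1.

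### B. The Effect of Rates Close to a Limit

Take a path with limits $2,4,\dots,2^h$ from the leaf to the root. Attach to the node of limit $2^j$ one EV with $k_j=D_j=2^j-\frac12$. No two EVs can be served together, while $x_j=\frac12$ is feasible. Here $\kappa=2^{h+1}$, and the integrality gap is at least $h/2=(\log_2\kappa-1)/2$.

So the bound $O(h)$ of Theorem IV.7 is tight for this relaxation, and some dependence on $\kappa$ is necessary.

## VI. Conclusion

We studied all-or-nothing EV charging with arrival times under constant, nested peak limits. When each charger is small relative to the limits above it, almost the whole optimal revenue can be obtained in expectation in polynomial time, whatever the slackness, the horizon and the shape of the tree. For larger chargers, the ratio is constant if either the depth or $\kappa$ is bounded. A constant competitive ratio holds online for any fixed slackness $s>1$.

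Our constants are large and have not been optimized. We leave open the gap between $\log\kappa$ and $\kappa\log\kappa$, the best dependence on small $\delta$, and limits that vary with time.
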